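\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{expl}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\MM{\mathcal{M}}
\newcommand\KK{\mathcal{K}}
\newcommand\LL{\mathcal{L}}
\newcommand\dd{\mathbf{d}}

\title{Turning points of Fr\'echet functions and uniqueness of smeary means on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the shape of a rotationally symmetric density on the sphere $S^d$ with the shape of its Fr\'echet function, by counting turning points along a meridian. We prove that (i)~for odd $d$, the Fr\'echet function never has more turning points than the density; (ii)~for even $d$, the same is true if the density has at most $d/2$ turning points; and (iii)~for even $d$, a density with $d/2+1$ turning points can have any number of parallels of global Fr\'echet means. It follows that, in dimension at least $3$, a smeary local mean at the pole of a distribution made of a cap and a belt is the unique global mean. This proves a conjecture of Eltzner and supplies the uniqueness assumed in an example of Tran. The main tool is a total positivity theorem for functions of tridiagonal matrices.
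\end{abstract}

\noindent AMS 2020 Subject Classification: \emph{62R30, 62H11, 15B48, 60F05}

\section{Introduction}

Central Limit Theorems (CLT) for Fr\'echet means, both classical \cite{BP05} and smeary \cite{HH15,EH19}, have a local hypothesis and a global one. The local hypothesis concerns the Taylor expansion of the Fr\'echet function at a point. The global hypothesis says that this point is the only minimizer. For rotationally symmetric distributions on spheres, Tran \cite{Tra21} reduced the local hypothesis to the signs of two explicit integrals. He obtained a test for the mode to be a local mean, and a smeary local mean for a density supported on a cap and a belt. The global hypothesis had to be assumed in that example.

Other work on smeariness meets the same obstacle. Eltzner \cite{Elt22} proved uniqueness for an atom together with a uniform belt, when $d\geq5$ and the hole at the antipode is sufficiently small. For his examples with large holes he found local means, and conjectured from numerical evidence that they are global. Pal \cite{Pal26} determined the sharp support radius for smeariness, again for local means.

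All of these distributions have a very simple profile along a meridian. This suggests a question: \emph{can the Fr\'echet function oscillate more often than the density?} The answer is known for densities that do not oscillate at all. A density that decreases with the distance from a point has its mean at that point; see \cite{Le98} for shape spaces and \cite[Theorem 6.2]{ABM} for symmetric spaces. On the circle, local means are controlled by the arcs on which the density is below the uniform one \cite{HH15}. We know of no result that bounds the oscillation of the Fr\'echet function of a non-monotone density when $d\geq2$.

We answer the question in every dimension, and the answer depends on parity. In odd dimensions the Fr\'echet function has at most as many turning points as the density. In even dimensions this holds up to $d/2$ turning points (Theorem~\ref{thm:main}), and with one more there is no bound at all (Theorem~\ref{thm:sharp}). For instance, take a density with one peak at the pole and a second peak along a parallel. On $S^2$ its set of global means can consist of any number of circles. On $S^d$ with $d\geq3$, the profile of its Fr\'echet function has at most two strict local minima.

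A bound on turning points converts local information into global information. For a cap and a belt in dimension at least $3$, a strict local minimum at the pole with vanishing Hessian is automatically the unique Fr\'echet mean (Corollary~\ref{cor:global}). This completes Tran's example, proves Eltzner's conjecture, and shows that Pal's radius is also sharp for global means (Examples~\ref{e:tran} and~\ref{e:pal}).

The papers \cite{Tra21,Elt22,Pal26} work with derivatives of the Fr\'echet function. We study the linear map from densities to Fr\'echet functions instead. In the Bernstein basis it is given by a function of a tridiagonal matrix. For odd $d$ that function is a product of resolvents, and the classical theory of Gantmacher and Krein \cite{GK02} applies. For even $d$ there is also a fractional factor. Most of the work goes into showing that the minors of order at most $d/2+1$ remain nonnegative (Theorem~\ref{thm:matrix}, proved in Section~\ref{s:minors}). Section~\ref{s:spheres} transfers this to spheres.

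The method needs rotational symmetry. It counts changes of monotonicity, and does not rule out intervals on which the Fr\'echet function is constant.

\section{Notation and principal results}

\subsection{Notation}

Let $S^d$, $d\geq2$, be the unit sphere with geodesic distance $\dd$ and uniform probability measure $\sigma$. Densities are taken with respect to $\sigma$. The \emph{Fr\'echet function} of a finite measure $\mu$ is
\[
 F(x)=\frac12\int_{S^d}\dd^2(x,y)\,d\mu(y).
\]
When $\mu$ is a probability measure, the global minimizers of $F$ are its \emph{Fr\'echet means}.

Fix a pole $p$ and put $\varphi=\dd(p,\cdot)$. A level set of $\varphi$ is a \emph{parallel}. All measures on $S^d$ below are rotationally symmetric about $p$, so we regard $F$ and the density $f$ as functions on $[0,\pi]$. The density of the antipodal image of $\mu$ is $\check f(\varphi)=f(\pi-\varphi)$. When $F$ is smooth near $p$, we write $\alpha=F''(0)$ and $\beta=F^{(4)}(0)$; these correspond to $\alpha_d$ and $\beta_d$ in \cite{Tra21}.

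\begin{definition}
Let $\MM_k$ be the set of continuous functions $h$ on $[0,\pi]$ for which there are points $0=t_0\leq t_1\leq\dots\leq t_{k+1}=\pi$ such that $(-1)^ih$ is nondecreasing on $[t_i,t_{i+1}]$ for $0\leq i\leq k$. The \emph{number of turning points} $T(h)$ is the least $k$ with $h\in\MM_k\cup(-\MM_k)$, or $\infty$ if there is none.
\end{definition}

The set $\MM_k$ is closed under uniform limits, since the points $t_i$ converge along a subsequence. Its discrete counterpart is the set $\KK_k$ of vectors that can be cut into $k+1$ consecutive, possibly empty, blocks whose entries are in turn $\geq0$, $\leq0$, $\geq0$, and so on. The increments of any $h\in\MM_k$ along an increasing sequence of points form a vector in $\KK_k$.

A \emph{Jacobi matrix} is a real tridiagonal matrix whose entries next to the diagonal are negative. Conjugation by a positive diagonal matrix makes it symmetric, and such a conjugation preserves the sign of every minor of every matrix. The eigenvalues of a Jacobi matrix are real and simple. A matrix is \emph{totally nonnegative} if all its minors are nonnegative, and a minor is \emph{contiguous} if its rows are consecutive and its columns are consecutive. We use three classical facts \cite{GK02,Kar68,Pin10}.
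\begin{enumerate}
\item[P1.] (Fekete.) If all contiguous minors of order at most $N$ are positive, then all minors of order at most $N$ are positive.
\item[P2.] (Variation diminishing.) A rectangular matrix whose minors of order at most $k+1$ are nonnegative maps $\KK_k$ into $\KK_k$.
\item[P3.] If $J$ is a Jacobi matrix and $a$ is smaller than its eigenvalues, then $(J-a)^{-1}$ is totally nonnegative.
\end{enumerate}
Fact P2 is usually stated for totally nonnegative matrices. To get the form above for a vector $v\in\KK_k$, add up the columns in each block with weights $|v_i|$. This gives a totally nonnegative matrix with $k+1$ columns, to be applied to $(1,-1,1,\dots)$.

Divided differences are written $h[x_0,\dots,x_j]$, with repeated nodes allowed. A \emph{Stieltjes function on $(a,\infty)$} will mean a function
\begin{equation}\label{eq:stieltjes}
 S(x)=\int_{(-\infty,a]}\frac{d\omega(\tau)}{x-\tau},
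\end{equation}
where $\omega$ is a positive measure for which the integral converges when $x>a$.

\subsection{Main results}

\subsubsection{Turning points of the Fr\'echet function}

The first theorem says that $F$ inherits the pattern of rises and falls of $\check f$.

\begin{theorem}\label{thm:main}
Let $k\geq0$, and suppose that $d$ is odd, or that $d$ is even and $k\leq d/2$. If $\mu$ has a continuous density $f$, then
\[
 \check f\in\MM_k\ \Longrightarrow\ F\in\MM_k,
 \qquad
 \check f\in-\MM_k\ \Longrightarrow\ F\in-\MM_k.
\]
Each conclusion extends to weak limits of measures satisfying the corresponding hypothesis. In particular,
\[
 T(F)\leq T(f)\qquad\text{whenever $d$ is odd or $T(f)\leq d/2$.}
\]
\end{theorem}

A strict local minimum of a function in $\MM_k$ is one of the points $t_0,t_2,\dots$, and for $-\MM_k$ it is one of $t_1,t_3,\dots$. So, in the range of the theorem, the profile of $F$ has no more strict local minima than $f$ has valleys. Just outside that range there is no bound.

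\begin{theorem}\label{thm:sharp}
Let $d$ be even and $m\geq1$. There is $\epsilon>0$ with the following property. For any radii $0<s_1<\dots<s_m<\epsilon$ there is a strictly positive probability density $f$, polynomial in $\cos\varphi$, such that
\[
 T(f)\leq d/2+1
\]
and the set of Fr\'echet means is exactly the union of the $m$ parallels $\{\varphi=s_i\}$.
\end{theorem}

Theorem~\ref{thm:main} rests on a statement about matrices of arbitrary size.

\begin{theorem}\label{thm:matrix}
Let $S$ be a Stieltjes function on $(a,\infty)$, let $n\geq0$ and $a_1,\dots,a_n\geq a$, and put
\begin{equation}\label{eq:class}
 \Phi(x)=\frac{S(x)}{(x-a_1)\cdots(x-a_n)}.
\end{equation}
If $J$ is a Jacobi matrix whose eigenvalues exceed $a,a_1,\dots,a_n$, then every minor of $\Phi(J)$ of order at most $n+1$ is nonnegative.
\end{theorem}

\begin{remark}
For example, if $J$ has positive eigenvalues and $\theta\geq N-1$, then the minors of $J^{-\theta}$ of order at most $N$ are nonnegative. This parallels Karlin's theorem \cite{Kar68} on the order of total positivity of the kernel $(x-y)_+^{\theta-1}$. Functions of Jacobi matrices with sign conditions on the entries, that is, on minors of order one, were studied by Micchelli and Willoughby \cite{MW79}.
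\end{remark}

\subsubsection{From local means to global means}

\begin{definition}
A probability measure is a \emph{cap and belt} if it can be written as $\mu_1+\mu_2$ where, for some $r\in(0,\pi)$,
\begin{itemize}
\item[i.] $\mu_1\neq0$ is a mixture of uniform measures on caps $\{\varphi\leq r'\}$ with $0\leq r'\leq r$, the case $r'=0$ being an atom at $p$; and
\item[ii.] $\mu_2$ is uniform on a parallel of radius greater than $r$, or has a bounded density that is constant on $[0,r]$, then nondecreasing, then nonincreasing.
\end{itemize}
\end{definition}

Such a measure is a weak limit of measures with continuous densities that fall, rise and fall on $[0,\pi]$. These densities satisfy $\check f\in\MM_2$.

\begin{corollary}\label{cor:global}
Let $d\geq3$ and let $\mu$ be a cap and belt. Suppose that $p$ is a strict local minimum of $F$ and that $F(s)-F(0)=o(s^2)$ as $s\to0$. This holds, in particular, if $\alpha=0$ and $\beta>0$. Then $F$ is nondecreasing on $[0,\pi]$, and $p$ is the unique Fr\'echet mean.
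\end{corollary}

\begin{proof}
Let $F_1$ be the Fr\'echet function of $\mu_1$. It is smooth near $p$, because the support of $\mu_1$ avoids the antipode. The Hessian formula of \cite{Tra21} reads
\[
 F_1''(0)=\frac1d\int\big(1+(d-1)\varphi\cot\varphi\big)\,d\mu_1.
\]
The integrand times $\sin^{d-1}\varphi$ is the derivative of $\varphi\sin^{d-1}\varphi$. Hence each cap contributes a positive amount, and $F_1''(0)>0$.

For $0<\epsilon<1$, the function $F_\epsilon=F-\epsilon F_1$ is the Fr\'echet function of a multiple of a cap and belt. Theorem~\ref{thm:main} allows $k=2$ for every $d\geq3$, so $F_\epsilon\in\MM_2$.

Suppose that $F$ is not nondecreasing. Choose $s_3$ with $F(s_3)<\max_{[0,s_3]}F$, and let $s_2$ attain this maximum. Since $p$ is a strict local minimum, $F(s_2)>F(0)$. For small $\epsilon$ we still have
\[
 F_\epsilon(s_2)>\max\{F_\epsilon(0),F_\epsilon(s_3)\}.
\]
On the other hand $F_\epsilon(s)-F_\epsilon(0)=-\frac{\epsilon}{2}F_1''(0)s^2+o(s^2)$, so $F_\epsilon(s_1)<F_\epsilon(0)$ for some $s_1\in(0,s_2)$. The increments of $F_\epsilon$ along $0<s_1<s_2<s_3$ have the strict signs $(-,+,-)$. No such vector lies in $\KK_2$, which is a contradiction. Thus $F$ is nondecreasing, and its strict local minimum at $0$ is its only global minimum.
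\end{proof}

The corollary is false on $S^2$; see Remark~\ref{r:S2}.

\begin{expl}\label{e:tran}
Tran's density \cite[Example 2.14]{Tra21} equals $c_1$ on $[0,\phi_1]$, equals $c_2$ on $[\pi/2,\phi_2]$, and vanishes elsewhere, with $0<\phi_1<\pi/2<\phi_2<\pi$. It is a cap and belt. For all parameters with $\alpha=0$ and $\beta>0$, the pole is therefore the unique Fr\'echet mean. The $n^{1/6}$ CLT of \cite[Theorem 2.12]{Tra21} then applies with no further assumption.

The smeary local means in \cite[Theorem 3.3]{Elt22} have $\alpha=0$ and $\beta>0$. They come from an atom at $p$ together with a uniform measure on a parallel or on a belt $\{\pi/2\leq\varphi\leq\phi_2\}$. By Corollary~\ref{cor:global} they are unique global means. This proves \cite[Conjecture 3.4]{Elt22}.
\end{expl}

\begin{expl}\label{e:pal}
For $d\geq4$, Pal \cite[Theorem 5.1]{Pal26} finds a radius $r_d\in(\pi/2,\pi)$ such that no rotationally symmetric density supported in $\{\varphi\leq r_d\}$ has a smeary local mean at $p$. He also shows that the uniform measure on a parallel has $\alpha<0<\beta$ when its radius is slightly larger than $r_d$ \cite[Proposition 4.1, Lemmas 4.3 and 4.4]{Pal26}.

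Let $\mu_2$ have a smooth unimodal probability density supported on such radii, so that $\alpha_2<0<\beta_2$. Let $\mu_1$ have a smooth nonincreasing probability density supported in $\{\varphi\leq\eta\}$. As $\eta\to0$ we have $\alpha_1\to1$ and $\beta_1\to0$, since the Fr\'echet function of $\delta_p$ is $s^2/2$. For small $\eta$ the measure
\[
 \mu=\frac{|\alpha_2|\,\mu_1+\alpha_1\mu_2}{|\alpha_2|+\alpha_1}
\]
is thus a cap and belt with $\alpha=0$ and $\beta>0$. Consequently every ball about $p$ of radius greater than $r_d$ supports a smooth density whose \emph{unique global} mean is $p$ and is $2$-smeary.
\end{expl}

\section{Minors of functions of Jacobi matrices}\label{s:minors}

This section proves Theorem~\ref{thm:matrix}. For a function $\Phi$ and distinct nodes $x_I=(x_b)_{b\in I}$ with $|I|\geq N$, define
\begin{equation}\label{eq:D}
 D_N(\Phi;x_I)=\sum_{A\subset I,\ |A|=N}\
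 \frac{\prod_{c\in A}\Phi(x_c)}{\prod_{c\in A}\prod_{b\in I\setminus A}(x_b-x_c)}.
\end{equation}
For $N=1$ this is the signed divided difference $(-1)^{|I|-1}\Phi[x_I]$. We first write each contiguous minor of $\Phi(J)$ as a positive combination of these numbers. We then determine their sign.

\subsection{A formula for contiguous minors}

Let $J$ be a symmetric Jacobi matrix indexed by $0,\dots,M$, with $J_{s,s+1}=-\gamma_s<0$. Write $J=Q\operatorname{diag}(x_0,\dots,x_M)Q^{T}$ with $Q$ orthogonal. The submatrix of $Q$ with rows $X$ and columns $A$ is denoted by $Q_{X,A}$.

\begin{proposition}\label{prop:minor}
Let $0\leq i\leq j\leq M-N+1$, and put
\[
 X=\{i,\dots,i+N-1\},\quad Y=\{j,\dots,j+N-1\},\quad E=\{i,\dots,j+N-1\}.
\]
For every function $\Phi$ on the spectrum of $J$,
\begin{equation}\label{eq:minor}
 \det\Phi(J)_{X,Y}=C\sum_{|I|=|E|}(\det Q_{E,I})^2\,D_N(\Phi;x_I),
\end{equation}
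where $C=\prod_{s=i}^{j-1}\gamma_s\gamma_{s+1}\cdots\gamma_{s+N-1}>0$. The weights $(\det Q_{E,I})^2$ sum to $1$.
\end{proposition}

The case $N=1$ is a divided difference representation of the kind used in \cite{MW79}. The case $i=0$ amounts to Heine's formula for products of characteristic polynomials.

\begin{proof}
By the Cauchy--Binet formula the weights sum to $1$, and
\[
 \det\Phi(J)_{X,Y}=\sum_{|A|=N}\det Q_{X,A}\det Q_{Y,A}\prod_{c\in A}\Phi(x_c).
\]
This settles the case $i=j$, so let $r=j-i\geq1$. Fix $A$ and put $h(x)=\prod_{c\in A}(x-x_c)$. Comparing coefficients of $\prod_{c\in A}\Phi(x_c)$, we must prove that
\begin{equation}\label{eq:key}
 \Sigma:=\sum_{|B|=r,\ B\cap A=\emptyset}\frac{(\det Q_{E,A\cup B})^2}{\prod_{b\in B}h(x_b)}
 =C^{-1}\det Q_{X,A}\det Q_{Y,A}.
\end{equation}

The eigenvector equation gives $Q_{s,b}=Q_{0,b}\,p_s(x_b)$, where $p_s$ is a polynomial of degree $s$ with leading coefficient $(-1)^s/(\gamma_0\cdots\gamma_{s-1})$. The polynomials $p_0,\dots,p_M$ are orthonormal for the inner product $\langle u,v\rangle=\sum_bQ_{0,b}^2u(x_b)v(x_b)$.

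Let $V=Q_{E,A}$. If $V$ has rank less than $N$, both sides of Eq.~\eqref{eq:key} vanish. Otherwise put $g=\det(V^TV)$. Let $U$ be a matrix with rows indexed by $E$, whose $r$ columns form an orthonormal basis of the orthogonal complement of the range of $V$. The square matrix $\big(V(V^TV)^{-1/2}\ \ U\big)$ is orthogonal. Multiplying $Q_{E,A\cup B}$ by its transpose gives the first identity below, and Jacobi's identity for its complementary minors gives the second:
\begin{align}
 (\det Q_{E,A\cup B})^2&=g\,\det(U^TQ_{E,B})^2,\label{eq:la1}\\
 g\,\det U_{E\setminus X}\det U_{E\setminus Y}&=(-1)^{Nr}\det Q_{X,A}\det Q_{Y,A}.\label{eq:la2}
\end{align}
Here a single subscript selects rows. The sign appears because the sums of the indices in $Y$ and in $X$ differ by $Nr$.

For $1\leq l\leq r$, the polynomial $u_l=\sum_{s\in E}U_{s,l}\,p_s$ vanishes at $x_c$ for all $c\in A$, because $U^TV=0$ and $Q_{0,c}\neq0$. Thus $u_l=hv_l$ with $\deg v_l\leq j-1$. By Eq.~\eqref{eq:la1} and the Cauchy--Binet formula,
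\[
 \Sigma=g\sum_{|B|=r}\det\big(Q_{0,b}u_l(x_b)\big)_{l,\,b\in B}\,
 \det\big(Q_{0,b}v_l(x_b)\big)_{l,\,b\in B}
 =g\det\big(\langle u_l,v_{l'}\rangle\big)_{l,l'}.
\]
The sets $B$ that meet $A$ could be included here because they contribute zero.

Let $\widetilde U$ be the $r\times r$ matrix of the coefficients of $p_i,\dots,p_{j-1}$ in $v_1,\dots,v_r$. Each $u_l$ involves only the $p_s$ with $s\geq i$, and each $v_l$ involves only those with $s\leq j-1$. Since $E\setminus Y=\{i,\dots,j-1\}$, we get
\[
 \Sigma=g\det U_{E\setminus Y}\det\widetilde U.
\]
Finally, $hp_s$ equals $(-1)^N\gamma_s\cdots\gamma_{s+N-1}\,p_{s+N}$ plus terms of lower degree. As $E\setminus X=\{i+N,\dots,j+N-1\}$, the matrix $U_{E\setminus X}$ is the product of a triangular matrix of determinant $(-1)^{Nr}C$ with $\widetilde U$. Together with Eq.~\eqref{eq:la2}, this gives Eq.~\eqref{eq:key}.
\end{proof}

\subsection{Positivity of the terms}

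\begin{proposition}\label{prop:positive}
Let $\Phi$ be as in Eq.~\eqref{eq:class}, and assume that the support of the measure $\omega$ in Eq.~\eqref{eq:stieltjes} is compact and infinite. Let $N=n+1$. If $x_I$ consists of at least $N$ distinct nodes, all greater than $a,a_1,\dots,a_n$, then $D_N(\Phi;x_I)>0$.
\end{proposition}

\begin{proof}
Put $W(x)=\prod_{b\in I}(x_b-x)$. To the left of the nodes,
\begin{equation}\label{eq:W}
 (-1)^lW^{(l)}>0\qquad(0\leq l\leq|I|).
\end{equation}
On the polynomials of degree at most $n$, consider the bilinear form
\[
 H(u,v)=\sum_{c\in I}\frac{\Phi(x_c)u(x_c)v(x_c)}{\prod_{b\neq c}(x_b-x_c)}.
\]
By the Cauchy--Binet formula, its determinant in the monomial basis is
\[
 (-1)^{N(N-1)/2}D_N(\Phi;x_I).
\]
For $\tau\leq a$, the rational function
\[
 \frac{u(x)v(x)}{(x-a_1)\cdots(x-a_n)(x-\tau)W(x)}
\]
is $O(x^{-2})$ at infinity, so its residues sum to zero. Integrating this relation against $\omega$ gives
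\begin{equation}\label{eq:H}
 H(u,v)=\int\frac{uv}{W}[a_1,\dots,a_n,\tau]\,d\omega(\tau).
\end{equation}

\emph{The form is nondegenerate.} Suppose that $u\neq0$ and $H(u,v)=0$ for all $v$. Put $R=u/W$, and set
\[
 R_i(\tau)=R[a_i,\dots,a_n,\tau]\quad(1\leq i\leq n),\qquad R_{n+1}=R.
\]
Taking $v=\prod_{l<i}(x-a_l)$ in Eq.~\eqref{eq:H} shows that $\int R_i\,d\omega=0$ for $1\leq i\leq n+1$. So all the $R_i$ lie in the subspace $L_0^2\subset L^2(\omega)$ of functions with integral zero.

Let $\Theta$ be the operator on $L^2_0$ that multiplies by $\tau$ and then projects orthogonally onto $L^2_0$. It is bounded and self-adjoint, and $\Theta\leq a$. The function $(\tau-a_i)R_i(\tau)-R_{i+1}(\tau)$ is constant, so $(\Theta-a_i)R_i=R_{i+1}$. Hence
\[
 R=(\Theta-a_n)\cdots(\Theta-a_i)R_i.
\]
The factors are commuting nonpositive operators, and therefore
\begin{equation}\label{eq:signs}
 (-1)^{n-i+1}\int RR_i\,d\omega\geq0\qquad(1\leq i\leq n).
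\end{equation}
The Leibniz rule for the divided differences of $u=WR$ reads
\[
 u[a_1,\dots,a_n,\tau]=\sum_{i=1}^nW[a_1,\dots,a_i]\,R_i(\tau)+W[a_1,\dots,a_n,\tau]\,R(\tau).
\]
The left side is constant, because $\deg u\leq n$. Multiplying by $(-1)^nR$ and integrating, we obtain
\begin{align*}
 0={}&\sum_{i=1}^n\Big((-1)^{i-1}W[a_1,\dots,a_i]\Big)\Big((-1)^{n-i+1}\int RR_i\,d\omega\Big)\\
 &+\int(-1)^nW[a_1,\dots,a_n,\tau]\,R(\tau)^2\,d\omega(\tau).
\end{align*}
Each term of the sum is nonnegative by Eqs.~\eqref{eq:W} and \eqref{eq:signs}. The last integral is positive by Eq.~\eqref{eq:W}, since $R$ has finitely many zeros and $\omega$ has infinite support. This contradiction shows that $D_N(\Phi;x_I)\neq0$.

\emph{The sign.} Replace $\omega$ by $t\omega+(1-t)\delta_a$. The number $D_N$ is continuous in $t\in[0,1]$, and we have just seen that it is nonzero for $t>0$. It is enough to show that it is positive at $t=0$. There, with $a_N=a$, we have $H(u,v)=(uv/W)[a_1,\dots,a_N]$. Use the two bases
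\[
 u_i=\prod_{l<i}(x-a_l),\qquad v_j=\prod_{j<l\leq N}(x-a_l)\qquad(1\leq i,j\leq N).
\]
Then $H(u_i,v_j)=0$ for $i>j$, and $H(u_i,v_i)=1/W(a_i)$. Both bases are monic, with degrees increasing in the first and decreasing in the second. The reversal cancels the sign $(-1)^{N(N-1)/2}$, and so $D_N=\prod_{i=1}^NW(a_i)^{-1}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
We may take $J$ symmetric. Assume first that the support of $\omega$ is compact and infinite. We show by induction on $n$ that all minors of $\Phi(J)$ of order at most $n+1$ are positive.

The contiguous minors of order $n+1$ are positive by Propositions~\ref{prop:minor} and \ref{prop:positive} and the symmetry of $\Phi(J)$. For $n=0$ this is the claim. For $n\geq1$, write $\Phi(J)=\widetilde\Phi(J)(J-a_n)^{-1}$. The minors of $\widetilde\Phi(J)$ of order at most $n$ are positive by induction. The matrix $(J-a_n)^{-1}$ is totally nonnegative by P3, and its principal minors are positive. By the Cauchy--Binet formula, the minors of $\Phi(J)$ of order at most $n$ are positive. Fact P1 completes the induction.

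For a general $\omega$, restrict it to $[a-L,a]$, add $1/L$ times Lebesgue measure on $[a-1,a]$, and let $L\to\infty$.
\end{proof}

\section{Shape of Fr\'echet functions on spheres}\label{s:spheres}

\subsection{The Fr\'echet function in the Bernstein basis}

From now on we use the variable $z=\sin^2(\varphi/2)\in[0,1]$, and primes denote derivatives in $z$. This increasing change of variable does not affect the classes $\MM_k$, and $\check f(z)=f(1-z)$. Set $\lambda=(d-1)/2$. Define a differential operator and a function on $(\lambda^2,\infty)$ by
\begin{align*}
 \LL g&=-z(1-z)g''-\Big(\frac d2+1\Big)(1-2z)g'+(\lambda+1)^2g,\\
 \Phi_d(\nu^2)&=\frac{\Gamma(\lambda+1)^2}{4}\,
 \frac{\Gamma\big(\frac{\nu-\lambda}2\big)^2}{\Gamma\big(\frac{\nu+\lambda}2+1\big)^2}
 \qquad(\nu>\lambda).
\end{align*}

\begin{proposition}\label{prop:operator}
Let $M\geq0$. On the polynomials of degree at most $M$, the matrix $J_M$ of $\LL$ in the basis $e_i=z^i(1-z)^{M-i}$, $0\leq i\leq M$, is a Jacobi matrix with eigenvalues $(l+\lambda)^2$, $1\leq l\leq M+1$. If $f$ is a polynomial in $z$ of degree at most $M+1$, then so is the Fr\'echet function $F$ of $f\sigma$, and
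\begin{equation}\label{eq:transform}
 F'=\Phi_d(\LL)\,(\check f)'.
\end{equation}
\end{proposition}

The ingredients are standard. The matrix $J_M$ is a form of the difference operator of the Hahn polynomials, and the analogous spherical harmonic expansion of the unsquared distance appears in \cite{BBS07}.

\begin{proof}
Direct differentiation gives, for some constants $c_i$,
\[
 \LL e_i=-i\Big(i+\frac d2\Big)e_{i-1}+c_ie_i-(M-i)\Big(M-i+\frac d2\Big)e_{i+1}.
\]
So $J_M$ is a Jacobi matrix. Let $Z_l$ be the zonal spherical harmonic of degree $l$ with value $1$ at $p$. It is a polynomial of degree $l$ in $z$, it satisfies $\check Z_l=(-1)^lZ_l$, and
\[
 -z(1-z)Z_l''-\frac d2(1-2z)Z_l'=l(l+d-1)Z_l.
\]
Differentiating this equation gives $\LL Z_l'=(l+\lambda)^2Z_l'$, which identifies the eigenvalues.

By the Funk--Hecke formula, the Fr\'echet function of $Z_l\sigma$ is $\rho_lZ_l$, where $\rho_l=\frac12\int\varphi^2Z_l\,d\sigma$. With $t=\cos\varphi$, the function $y=\varphi^2/2$ solves $(1-t^2)y_{tt}-ty_t=1$. This gives
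\[
 \frac{\varphi^2}2=\frac{\pi^2}8+\sum_{j\geq1}\frac{2^{j-2}\Gamma(j/2)^2}{j!}(-t)^j.
\]
The coefficients are $O(j^{-3/2})$, so the series converges uniformly on $[-1,1]$. By Rodrigues' formula, $\int t^jZ_l\,d\sigma$ vanishes unless $j=l+2i$ with $i\geq0$, in which case
\[
 \int t^jZ_l\,d\sigma=\frac{j!\,\Gamma(\lambda+1)}{2^j\,i!\,\Gamma(i+l+\lambda+1)}.
\]
For $l\geq1$, Gauss's summation theorem now yields
\[
 \rho_l=(-1)^l\frac{\Gamma(\lambda+1)}4\sum_{i\geq0}\frac{\Gamma(i+l/2)^2}{i!\,\Gamma(i+l+\lambda+1)}
 =(-1)^l\,\Phi_d\big((l+\lambda)^2\big).
\]
This proves Eq.~\eqref{eq:transform} for $f=Z_l$ with $l\geq1$. Both sides vanish for constant $f$, and the general case follows by linearity.
\end{proof}

The parity of the dimension enters through the next proposition.

\begin{proposition}\label{prop:factor}
If $d$ is odd, then $1/\Phi_d$ is a polynomial with positive leading coefficient and with all its roots in $[0,\lambda^2]$. If $d=2n$, then
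\begin{equation}\label{eq:factor}
 \Phi_d(x)=\frac{S(x)}{\Pi(x)},\qquad
 \frac1{\Phi_d(x)}=\Big(x-\frac14\Big)\Pi(x)S^*(x).
\end{equation}
Here $\Pi$ is monic of degree $n$ with all its roots in $[1/4,\lambda^2]$, and $S$, $S^*$ are Stieltjes functions on $(1/4,\infty)$ whose measures have infinite support.
\end{proposition}

\begin{proof}
With $x=\nu^2$, put $m_\kappa(x)=\Gamma(\frac{\nu-\kappa}2)^2/\Gamma(\frac{\nu+\kappa}2+1)^2$. Then $\Phi_d$ is a positive multiple of $m_\lambda$, and
\[
 m_\kappa=\frac{16\,m_{\kappa-2}}{(x-\kappa^2)^2},\qquad
 m_0=\frac4x,\qquad m_{-1}=1,\qquad m_{-3/2}=\frac1{m_{-1/2}}.
\]
If $d$ is odd, the recursion leads from $\kappa=\lambda$ to $\kappa=0$ or $\kappa=-1$. This proves the first claim.

Let $d=2n$, and put
\[
 S_0=m_{-1/2},\qquad S_1=\frac1{(x-1/4)S_0}.
\]
If $n$ is even, the recursion reaches $\kappa=-1/2$ in $n/2$ steps, so $\Phi_d$ is a positive multiple of $S_0/\Pi$ with $\Pi$ as stated. If $n$ is odd, it reaches $\kappa=-3/2$ in $(n+1)/2$ steps. The last step contributes $(x-1/4)^{-2}$, so $\Phi_d$ is a positive multiple of $S_1/\Pi$. Since $(x-1/4)S_0S_1=1$, it remains to show that $S_0$ and $S_1$ are Stieltjes functions whose measures have infinite support.

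We use the standard criterion \cite[Chapter 7]{SSV12}. A function has the form \eqref{eq:stieltjes} if it is holomorphic off $(-\infty,a]$, is positive on $(a,\infty)$, tends to $0$ at $+\infty$, and maps the upper half-plane into the lower one. The beta integral gives
\[
 S_0(x)=\frac1\pi\bigg(\sum_{j\geq0}\frac{(1/2)_j}{j!}\,\frac1{\sqrt x/2+1/4+j}\bigg)^2.
\]
If $\arg x=\theta\in(0,\pi)$, every term of the sum has argument in $(-\theta/2,0)$. Hence $S_0(x)\neq0$ and $\arg S_0(x)\in(-\theta,0)$. As $\arg(x-1/4)\in(\theta,\pi)$, we also get $\arg S_1(x)\in(-\pi,0)$. By Stirling's formula, both functions are asymptotic to positive multiples of $x^{-1/2}$ at $+\infty$. So the criterion applies with $a=1/4$. The same asymptotics show that neither function is rational, so both measures have infinite support.
\end{proof}

\subsection{The bound on turning points}

Call the coordinates of a polynomial in the basis $e_0,\dots,e_M$ its \emph{coefficient vector}. We will use the following form of Descartes' rule of signs:
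\begin{equation}\label{eq:descartes}
 \text{if the coefficient vector of $h'$ lies in $\KK_k$, then $h\in\MM_k$.}
\end{equation}
Indeed, for $0<z_1<\dots<z_r<1$ the matrix $(e_i(z_l))_{l,i}$ is a Vandermonde matrix in the positive numbers $z_l/(1-z_l)$, with its rows multiplied by positive factors. It is totally nonnegative, so $(h'(z_l))_l\in\KK_k$ by P2. If $h'\neq0$, take one point $z_l$ in each component of $\{h'\neq0\}\cap(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The eigenvalues of $J_M$ exceed $\lambda^2$. If $d$ is odd, Proposition~\ref{prop:factor} and P3 show that $\Phi_d(J_M)$ is a product of totally nonnegative matrices. If $d$ is even, Proposition~\ref{prop:factor} and Theorem~\ref{thm:matrix} show that its minors of order at most $d/2+1$ are nonnegative. In both cases P2 gives $\Phi_d(J_M)\KK_k\subset\KK_k$ for the stated values of $k$.

Let $\check f\in\MM_k$, and let $h_M$ be the Bernstein polynomial of $\check f$ of degree $M+1$. Its derivative is
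\[
 h_M'=(M+1)\sum_{i=0}^M\binom Mi
 \Big(\check f\big(\tfrac{i+1}{M+1}\big)-\check f\big(\tfrac i{M+1}\big)\Big)e_i,
\]
whose coefficient vector lies in $\KK_k$. Let $F_M$ be the Fr\'echet function of $\check h_M\sigma$. By Eq.~\eqref{eq:transform}, the coefficient vector of $F_M'$ lies in $\KK_k$ as well. Thus $F_M\in\MM_k$ by \eqref{eq:descartes}. Since $h_M\to\check f$ uniformly, $F_M\to F$ uniformly, and $F\in\MM_k$. The argument is linear in $f$, so it also covers $-\MM_k$.

Finally, if a sequence of measures converges weakly, their Fr\'echet functions converge pointwise and are uniformly Lipschitz. They therefore converge uniformly, which proves the statement about weak limits.
\end{proof}

\subsection{Many means in even dimensions}

\begin{proposition}\label{prop:construct}
Let $d=2n$ and $M\geq0$. Let $G$ be a polynomial of degree $M+1$ whose coefficients are sufficiently close to those of $z^{M+1}$. Then there is a strictly positive polynomial probability density $f$ such that
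\[
 \check f\in(-1)^{n+1}\MM_{n+1}\qquad\text{and}\qquad F=\mathrm{const}+\delta G\quad\text{for some }\delta>0.
\]
\end{proposition}

\begin{proof}
Put $\Psi=1/\Phi_d$ and $\Pi^*(x)=(x-1/4)\Pi(x)$, and let $\omega^*$ be the measure of $S^*$ in Eq.~\eqref{eq:factor}. As a function of $x$, the quotient $\Pi^*(x)/(x-\tau)$ is a polynomial of degree $n$ plus $\Pi^*(\tau)/(x-\tau)$. For distinct nodes $x_I$ in $(\lambda^2,\infty)$ with $|I|\geq n+2$, it follows that
\[
 D_1(\Psi;x_I)=(-1)^{|I|-1}\Psi[x_I]=\int\frac{\Pi^*(\tau)}{\prod_{b\in I}(x_b-\tau)}\,d\omega^*(\tau).
\]
The $n+1$ roots of $\Pi^*$ are at least $1/4$, and $\omega^*$ gives positive mass to $(-\infty,1/4)$. So this number has the strict sign $(-1)^{n+1}$. Proposition~\ref{prop:minor} with $N=1$, applied to the symmetrization of $J_M$, now gives
\[
 (-1)^{n+1}\,\Psi(J_M)_{i,M}>0\qquad(0\leq i\leq M-n-1).
\]

The last column of $\Psi(J_M)$ is the coefficient vector of $\Psi(\LL)z^M$. The strict inequalities persist for the coefficient vector of $\Psi(\LL)G'$ when $G$ is close to $z^{M+1}$. That vector consists of an initial, possibly empty, block of sign $(-1)^{n+1}$, followed by at most $n+1$ entries. Whatever their signs, it lies in $(-1)^{n+1}\KK_{n+1}$.

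Let $h$ be the polynomial with $h'=\Psi(\LL)G'$ and $\int h\,d\sigma=0$. By \eqref{eq:descartes}, $h\in(-1)^{n+1}\MM_{n+1}$. For small $\delta>0$, the formula $\check f=1+\delta h$ defines a strictly positive probability density. By Eq.~\eqref{eq:transform}, $F'=\delta G'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Proposition~\ref{prop:construct} with $M=2m-1$ to
\[
 G(z)=\prod_{i=1}^m\big(z-\sin^2(s_i/2)\big)^2.
\]
This polynomial is close to $z^{2m}$ when $\epsilon$ is small, and its minimizers are exactly its $m$ roots.
\end{proof}

\begin{remark}\label{r:S2}
On $S^2$, apply Proposition~\ref{prop:construct} to $G=z^2(z-z_1)(z-z_2)$ with $0<z_1<z_2$ small. Then $\check f\in\MM_2$. Since $T(F)=2$, Theorem~\ref{thm:main} forces $T(f)=2$. So $f$ falls, rises and falls, with none of the three pieces constant, and $f\sigma$ is a cap and belt. At the pole $\alpha=0$ and $\beta>0$. Yet $G<0=G(0)$ between $z_1$ and $z_2$, so the pole is not a Fr\'echet mean. The restriction $d\geq3$ in Corollary~\ref{cor:global} is therefore necessary.
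\end{remark}

\begin{remark}
The construction shows why the two parities differ. For odd $d$, the matrix $\Phi_d(J_M)^{-1}$ is banded. The zeros in its last column can be perturbed to entries of any sign, so additional oscillations of $F$ produce additional sign changes. For even $d$, the entries outside the band have one strict sign, which survives every small perturbation. Theorem~\ref{thm:sharp} also shows that the order $n+1$ in Theorem~\ref{thm:matrix} cannot be raised for any $n\geq1$. Otherwise the proof of Theorem~\ref{thm:main} would apply with $k=d/2+1$.
\end{remark}

\end{document}
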